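\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode,booktabs,fullpage,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aS}{\mathsf{S}}
\newcommand{\aM}{\mathsf{M}}
\newcommand{\aV}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{\bf The Worst-Case Cost of Recursive Variance Aggregation in Bernoulli Network Experiments Is Doubly Exponential in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
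ReFeX-LASSO estimates the Global Average Treatment Effect (GATE) under network interference by regressing on covariates built in $T$ rounds of neighborhood aggregation. We determine how many units such covariates require in the worst case when the aggregators are the mean and the variance. We assume a Bernoulli design on $n$ units, maximum degree $d$, a correctly specified linear model with Gaussian errors, and bounded unit-level effects. For fixed $T\ge1$ and $n\gtrsim d^{T+1}$, the minimax mean squared error, maximized over graphs and over a sufficiently large fixed number of base features of polynomial degree $b$, has exact order $\min\{1,d^{(b+2)2^T-2}/n\}$. With means alone the exponent is at most $T+b$. Doubly exponential growth persists without feature selection and without unusual base features. For fixed $T\ge2$ we construct graphs on which a model with one known covariate, the $T$-fold variance of the number of treated neighbors, requires at least order $d^{2^{T-2}}$ units. For the four base features used by Han and Ugander, and for $(\log n)^9\le d\le\sqrt n$, the largest depth that allows uniformly consistent estimation is $\log_2\log_d n$, up to three rounds.
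\end{abstract}

\newpage

\section{Introduction}
When experimental units interact, the effect of treating everyone cannot be learned from one randomized experiment unless the interference is restricted \citep{basse2018}. Exposure mappings are one kind of restriction \citep{aronow2017}. Another is a regression model in covariates computed from the network and the assignment \citep{chin2019}. To avoid choosing these covariates by hand, \cite{han2023} generate them with ReFeX \citep{refex}, which starts from a few base features and repeatedly aggregates them over neighbors. Their experiments use four base features and two aggregators, the mean and the variance. They give a consistency theorem under a restricted eigenvalue condition, and they verify the condition for two base features on cliques of bounded size. This leaves open how large an experiment must be to support $T$ rounds of aggregation.

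The closest earlier results concern either much smaller or much larger models. \cite{hayes2024} show that neighborhood means concentrate under random assignment, so that least squares in the linear-in-means model can have squared error of order at least $d/n$ when all degrees are of order $d$. At the other end, \cite{cortez2023} let each outcome be its own polynomial of degree $\beta$ in $\bar d$ treatments. For that model, with treatment probability $p$, \cite{eichhorn2024} obtain variance $O(\bar d^{\,\beta+2}/(np^\beta))$, and \cite{loomba2026} treat general Fourier supports. Covariates obtained in $T$ rounds from base features of degree $b$ have $\bar d\approx d^{T+1}$ and $\beta=b2^T$, so the low-order bound has exponent $(T+1)(b2^T+2)$ in $d$. The lower bound $\Omega(1/(np^\beta))$ of \cite{cortez2023} does not grow with the degree, and it concerns a model with separate coefficients for every unit. The minimax theories of \cite{kandiros2026} and \cite{karwa2026} concern exposure models and also optimize the design. None of these lower bounds applies to a short list of recursively generated covariates with coefficients shared by all units.

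We prove three results, all for Bernoulli designs, Gaussian errors and bounded unit-level effects. First, we find the exact worst-case exponent. For fixed $T\ge1$, graphs of maximum degree $d$ on $n\gtrsim d^{T+1}$ units, and a fixed number $K\ge2^{2^T-1}$ of base features of degree $b$, mean and variance aggregation has worst-case minimax risk of order
\[
\min\bigl\{1,\ d^{(b+2)2^T-2}/n\bigr\}.
\]
The worst case here is over both the graph and the base features. The upper bound holds for every $K$ and is attained by a trimmed regression adjustment. Second, for fixed $T\ge2$ we construct graphs on which at least order $d^{2^{T-2}}$ units are needed even when the outcome depends on a single known covariate, generated from the number of treated neighbors. Third, for the base features of \cite{han2023} and $(\log n)^9\le d\le\sqrt n$, we locate the depth at which uniform consistency becomes impossible to within three rounds of $\log_2\log_d n$.

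We begin with the setup and a motivating example on cliques. We then give the upper bound, followed by the two lower bounds and their consequence for the choice of depth. We close with a discussion. The theorems and corollaries are proved in Appendix~\ref{app:proofs}.

\section{Setup}
Let $G$ be a simple undirected graph on $n$ units. Unit $i$ has neighborhood $\mathcal N_i$ and degree $d_i\le d$. The assignments $W_1,\dots,W_n$ are i.i.d.\ Bernoulli$(p)$ with $0<p<1$. A \emph{feature} is a map $u$ that gives each unit a value $u_i(w)$ under each assignment $w\in\{0,1\}^n$. Sums and averages over empty sets are zero.

\begin{definition}[Base features]
A feature $u$ is a \emph{base feature of order} $b\ge1$ if each $u_i$ is a polynomial of degree at most $b$ in the treatments of $\mathcal N_i\cup\{i\}$. The coefficients are known and may depend on $G$, on $p$ and on pre-treatment covariates.
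\end{definition}

The number of treated neighbors $\nu_i=\sum_{j\in\mathcal N_i}w_j$ and the fraction $\rho_i=\nu_i/d_i$ have order one. The other two base features of \cite{han2023} are the fractions of treated--treated and of treated--control edges in a neighborhood, and they have order two. We consider three aggregators,
\[
(\aS u)_i=\sum_{j\in\mathcal N_i}u_j,\qquad
(\aM u)_i=\frac1{d_i}\sum_{j\in\mathcal N_i}u_j,\qquad
(\aV u)_i=\frac1{d_i}\sum_{j\in\mathcal N_i}u_j^2-(\aM u)_i^2 .
\]
A \emph{recipe} of length $t\ge0$ is a composition $a=a_t\cdots a_1$ of aggregators, with $a_1$ applied first. A finite nonempty set $\mathcal A$ of recipes and a set of $K\ge1$ base features generate the \emph{dictionary} $\mathcal D$ of all features $au$. Running ReFeX for $T$ rounds corresponds to taking all recipes of length at most $T$ in the chosen aggregators.

Let $g_i(w)$ list the constant $1$ and the values at unit $i$ of the features in $\mathcal D$. We use the linear interference model of \cite{chin2019} and \cite{han2023},
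\begin{equation}\label{eq:model}
Y_i(w)=\mu_i(w)+\epsilon_i,\qquad \mu_i(w)=w_i\,\theta_1^\top g_i(w)+(1-w_i)\,\theta_0^\top g_i(w).
\end{equation}
The effect on unit $i$ is $\tau_i=\mu_i(\one)-\mu_i(\zero)$, and the GATE is $\tau=n^{-1}\sum_i\tau_i$.

\begin{assumption}\label{ass:main}
The errors $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $W$, and $|\tau_i|\le B$ for every $i$. Here $\sigma,B>0$.
\end{assumption}

This assumption is in force throughout. The minimax risk is
\[
R(G,\mathcal D)=\inf_{\hat\tau}\ \sup_{\theta}\ \E(\hat\tau-\tau)^2 .
\]
The supremum runs over all $\theta=(\theta_1,\theta_0)$ allowed by Assumption~\ref{ass:main}. The estimator sees $W$ and $Y(W)$ and knows everything except $\theta$. Estimation is hard when the model contains a response that is nearly zero under the design but large under a global assignment. The variance aggregator produces such responses on very simple graphs.

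\begin{example}[Disjoint cliques]\label{ex:cliques}
Let $G$ consist of disjoint cliques of size $d+1$, let $p=1/2$, and put $\phi_i=2\rho_i-1$. Within a clique, $\nu_j$ is the clique total minus $w_j$, so $(\aV\nu)_i=\rho_i(1-\rho_i)=(1-\phi_i^2)/4$. If $i$ is treated, its treated neighbors have $\rho_j=\rho_i$ and its control neighbors have $\rho_j=\rho_i+1/d$. Hence
\[
4d^2\,(\aV^2\nu)_i=(1-\phi_i^2)(\phi_i+1/d)^2\qquad\text{when }w_i=1 .
\]
A dictionary containing $\nu$, $\aV\nu$ and $\aV^2\nu$ therefore allows any multiple of the response $w_i\phi_i^2(\phi_i+1/d)^2$. This response has unit-level effects between $1$ and $4$, while its mean square under the design is $O(d^{-4})$. By Lemma~\ref{lem:twopoint}, $R(G,\mathcal D)$ is at least a constant times $\min\{B^2,\sigma^2d^4/n\}$. Two rounds of aggregation already require order $d^4$ units.
\end{example}

\section{The cost of a recipe}
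We attach an exponent to each recipe and show that the largest exponent in $\mathcal A$ controls the risk on every graph.

\begin{definition}[Exponent]
For a recipe $a=a_t\cdots a_1$ and base features of order $b$, set $e_0=b$ and
\[
e_s=\begin{cases}e_{s-1}+1&\text{if }a_s\in\{\aS,\aM\},\\ 2(e_{s-1}+1)&\text{if }a_s=\aV .\end{cases}
\]
We write $e(a)=e_t$ and $e(\mathcal A)=\max_{a\in\mathcal A}e(a)$.
\end{definition}

Our estimator is the usual regression adjustment with one substantive change. A dictionary may contain features that are concentrated on a handful of units, and their coefficients cannot be learned. We identify such units before the experiment and leave them out of the final average. Let
\[
\psi_i(w)=\bigl(w_ig_i(w),\,(1-w_i)g_i(w)\bigr)\in\mathbb R^D,\qquad \Sigma_i=\E\,\psi_i(W)\psi_i(W)^\top,
\]
and let $N=(d+1)^{T+1}$, where $T$ is the largest length of a recipe in $\mathcal A$. The procedure is Algorithm~\ref{alg:trim}. The weights in its first step exist by Lemma~\ref{lem:weights}, a block version of the leverage reweighting of \cite{cohen2015}.

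\begin{algorithm}
\caption{Trimmed regression adjustment}\label{alg:trim}
\begin{algorithmic}[1]
\Require Graph $G$, dictionary $\mathcal D$, probability $p$, bound $B$, assignments and outcomes.
\Ensure An estimate $\hat\tau$ of the GATE.
\State With $\eta=(DNn)^{-1/2}$, find $\omega\in[0,1]^n$ with at most $D/\eta$ entries below one such that $\omega_i\Sigma_i\preceq\eta\sum_j\omega_j\Sigma_j$ for all $i$. Put $I=\{i:\omega_i=1\}$.
\State Regress the outcomes on $g_i(W)$ among treated units and among control units. Let $\hat\theta_1$ and $\hat\theta_0$ be any least squares solutions.
\State Return $n^{-1}\sum_{i\in I}\bigl(\hat\theta_1^\top g_i(\one)-\hat\theta_0^\top g_i(\zero)\bigr)$, clipped to $[-B,B]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $p$, such that for every graph of maximum degree at most $d$, every $K$ base features of order $b$, every $\mathcal A$, and every $\theta$ allowed by Assumption~\ref{ass:main}, Algorithm~\ref{alg:trim} satisfies
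\[
\E(\hat\tau-\tau)^2\le(\sigma^2+K^3B^2)\,\frac{(Cd)^{e(\mathcal A)}}{n}.
\]
\end{theorem}

The exponent counts monomials. A general polynomial of degree $b2^T$ on a $(T+1)$-hop neighborhood has about $d^{(T+1)b2^T}$ of them. A recipe can only produce monomials whose variables are joined to the unit by a tree of a prescribed shape, and there are only about $d^{e(a)}$ such trees. The theorem allows collinear features, since $\tau$ can be estimable when $\theta$ is not.

\section{Lower bounds}
We first show that the exponent in Theorem~\ref{thm:upper} cannot be lowered when it comes from a recipe that ends in a variance. We then turn to the specific base features of \cite{han2023}.

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:sharp}
Let $a=a_t\cdots a_1$ be a recipe with $a_t=\aV$ and with $k$ variance steps in total. Let $d\ge b+5$ and $n\ge(b+2)d^{t+1}$. For each $p$ there are a graph $G$ on $n$ units with maximum degree at most $d$, and $2^{2^k-1}$ base features of order $b$, such that every dictionary containing $au$ for all of these base features $u$ satisfies
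\[
R(G,\mathcal D)\ge\frac1{64(b+2)^2}\,\min\Bigl\{B^2,\ \frac{\sigma^2}{n}\Bigl\lfloor\frac d{b+5}\Bigr\rfloor^{e(a)}\Bigr\}.
\]
\end{theorem}

For $b=1$ the base features are multiples of signed, centered counts $\sum_{j\in\mathcal N_i}x_j(w_j-p)$, where $x_j\in\{-1,0,1\}$ is a pre-treatment covariate. The difficulty in the proof is that a variance has two parts. The squared mean benefits from averaging over neighbors, while the mean of squares is typically much larger and would reveal the coefficient. We use the classical polarization identity to cancel the mean of squares in every round and at every unit at once. What remains is a nested product of independent averages.

\begin{corollary}\label{cor:exact}
Fix $p,\sigma,B,b$, integers $1\le k\le T$, and $K\ge2^{2^k-1}$. Let $\mathcal A$ consist of all recipes in $\{\aM,\aV\}$, or in $\{\aS,\aM,\aV\}$, of length at most $T$ with at most $k$ variance steps. Then, uniformly over $d\ge b+5$ and $n\ge(b+2)d^{T+1}$,
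\[
\sup R(G,\mathcal D)\asymp\min\Bigl\{1,\ \frac{d^{\,2^k(b+T-k+2)-2}}{n}\Bigr\},
\]
where the supremum is over graphs on $n$ units with maximum degree at most $d$ and over sets of $K$ base features of order $b$. For $k=T$ the exponent is $(b+2)2^T-2$.
\end{corollary}

With two rounds the exponent is $10$ for linear base features and $14$ for quadratic ones. The low-order bound quoted in the introduction gives $18$ and $30$. The order of the aggregators also matters. A mean placed after all $k$ variances adds at most one to the worst-case exponent, whereas a mean placed before them adds $2^k$.

\subsection{A single known covariate}
Theorem~\ref{thm:sharp} chooses its base features adversarially and uses many of them. Our next result uses only the number of treated neighbors.

\begin{theorem}\label{thm:single}
For each $p$ there is $c>0$ with the following property. For all integers $d,h,n$ with $1\le h\le c\sqrt d$ and $n\ge hd^2$, there is a graph $G$ on $n$ units with maximum degree at most $d$ such that, for every $T\ge2$ and every dictionary containing $\aV^T\nu$,
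\[
R(G,\mathcal D)\ge\frac{c}{h^2}\,\min\Bigl\{B^2,\ \frac{\sigma^2}{n}\Bigl(\frac{c\,h^2d}{16^T}\Bigr)^{2^{T-2}}\Bigr\}.
\]
The bound holds already in the submodel $Y_i(w)=\vartheta\,(\aV^T\nu)_i(w)+\epsilon_i$ with one unknown scalar $\vartheta$.
\end{theorem}

Fix $T$. The choice $h=1$ shows that the error stays of constant order until $n$ reaches order $d^{2^{T-2}}$. The choice $h\asymp\sqrt d$ shows that the risk is at least of order $d^{2^{T-1}-1}/n$ for all large $n$. Since the covariate is known, these bounds apply to the oracle adjustment as well as to any selection procedure.

A high polynomial degree does not by itself explain this result. The feature $\aV^T\nu$ is homogeneous in $w$, so replacing $W$ by its mean $p\one$ shrinks it by a factor $p^{2^T}$ that does not involve $d$. The construction instead uses the two sources of variation in $\nu_j$ across the neighbors of a unit, namely sampling noise and differences in degree. One part of our graph is regular with nearly disjoint neighborhoods, and there $\aV\nu$ comes from sampling noise. The other part consists of cliques whose members have two slightly different degrees, and there $\aV\nu$ comes from the difference in degree. We choose this difference, of order $\sqrt d$, so that the two parts have nearly the same value of $\aV\nu$ under the design. Global treatment removes the sampling noise and keeps the degrees, which opens a gap between the parts. Later rounds square that gap repeatedly.

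\subsection{Choosing the number of rounds}
The dependence on $T$ in Theorems~\ref{thm:upper} and~\ref{thm:single} is explicit, so we can let the depth grow with $n$.

\begin{corollary}\label{cor:depth}
Let $\mathcal D_T$ be generated from the four base features of \cite{han2023} by $T$ rounds of mean and variance aggregation. Fix $p,\sigma,B$, let $n\to\infty$ with $(\log n)^9\le d\le\sqrt n$, and put $\bar T=\log_2\log_d n$. Take suprema over graphs on $n$ units with maximum degree at most $d$.
\begin{enumerate}
\item[(i)] If $T\le\bar T-3$, then $\sup_G R(G,\mathcal D_T)\to0$.
\item[(ii)] If $T\ge\bar T+3$, then $\liminf\,\sup_G R(G,\mathcal D_T)>0$.
\end{enumerate}
\end{corollary}

With sums and means alone, Theorem~\ref{thm:upper} gives uniform consistency in the same range of $d$ whenever $T+2\le0.99\log_d n$. Including the variance therefore reduces the usable depth to about its logarithm.

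These results also limit how far Theorem~4.3 of \cite{han2023} can be extended. Its proof applies one normalizing constant both to the observed covariates and to the covariates at $\zero$ and $\one$. On our graph with $h=1$, scale $\aV^T\nu$ so that its largest value at $\one$ is one. By~\eqref{eq:ratio}, its mean square under the design is then at most $(cd/16^T)^{-2^{T-2}}$. A restricted eigenvalue cannot exceed the mean square of a column in the support, so it is typically just as small. Theorem~\ref{thm:single} shows that no other estimator avoids this loss.

\section{Discussion}
We have shown that under a Bernoulli design the worst-case sample size for recursive mean and variance covariates is doubly exponential in the number of rounds. The exponent $e(a)$ can be computed before any data are collected, so it can serve as a budget when generating covariates. An analyst can keep only the recipes with small $e(a)$, which favors applying variances rarely and early.

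Several questions remain. First, the exponent is exact only when the base features are part of the worst case. For the four base features of \cite{han2023} and fixed $T\ge2$, we have placed the exponent of the large-$n$ risk between $2^{T-1}-1$ and $2^{T+2}-2$, and we do not know its value. Second, the graphs in Theorems~\ref{thm:sharp} and~\ref{thm:single} are constructed for the purpose, and the second is tuned to $p$. A particular social network may behave much better. Third, our lower bounds rely on the Bernoulli design. For bounded outcomes, the conflict graph design of \cite{kandiros2024} has risk $d^{O(T)}/n$ under arbitrary $(T+1)$-hop interference, so correlated designs can remove the doubly exponential cost.

\newpage
\appendix
\section{Proofs}\label{app:proofs}
Write $\lambda=\min(p,1-p)$ and $\|F\|_q=(\E|F(W)|^q)^{1/q}$. The functions
\[
\chi_S(w)=\prod_{j\in S}\frac{w_j-p}{\sqrt{p(1-p)}},\qquad S\subseteq[n],
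\]
form an orthonormal basis under the design, and $\chi_S(w)^2\le\lambda^{-|S|}$ for every $w$. We use hypercontractivity in the following form \citep[Theorem~10.21]{odonnell2014}. If $F$ is a polynomial in $w$ of degree at most $\beta$ and $q>2$, then
\begin{equation}\label{eq:hyper}
\|F\|_q\le\bigl(\sqrt{q-1}\,\lambda^{1/q-1/2}\bigr)^{\beta}\|F\|_2 .
\end{equation}
In particular $\E F^4\le(9/\lambda)^\beta(\E F^2)^2$. All of our lower bounds use Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}.

\begin{lemma}\label{lem:twopoint}
Suppose that $\theta$ has $|\tau_i|\le B$ for all $i$ and $\sum_i\E\mu_i(W)^2\le\sigma^2$, and let $\tau$ be its GATE. Then every estimator has mean squared error at least $\tau^2/16$ under $\theta$ or under the zero parameter.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the two laws of $(W,Y)$ is $\sum_i\E\mu_i(W)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{|\hat\tau|\ge|\tau|/2\}$ and $\{|\hat\tau-\tau|\ge|\tau|/2\}$ cover the sample space. So under one of the two laws the error is at least $|\tau|/2$ with probability at least $1/4$.
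\end{proof}

\subsection{The upper bound}
Write $e=e(\mathcal A)$. Then $e\ge T+1$, so $|\mathcal A|\le3^e$, $D\le4K3^e$ and $N\le(2d)^e$.

\begin{lemma}\label{lem:count}
For every $i$ and $\theta\in\mathbb R^D$, the function $\mu_i=\theta^\top\psi_i$ has degree at most $e+1$ and depends only on treatments within distance $T+1$ of $i$. Moreover
\[
\tau_i^2\le L\,\theta^\top\Sigma_i\theta,\qquad L=8\lambda^{-(e+1)}\bigl(3(d+2)\bigr)^e .
\]
\end{lemma}

\begin{proof}
Each aggregator extends the range of dependence by one hop, which gives the claim on distance. Fix a recipe $a$. We define families $\mathcal F_i^s$ of sets of units. Let $\mathcal F_i^0$ consist of the subsets of $\mathcal N_i\cup\{i\}$ of size at most $b$. For $s\ge1$ let $\mathcal G=\{\emptyset\}\cup\bigcup_{j\in\mathcal N_i}\mathcal F_j^{s-1}$. Put $\mathcal F_i^s=\mathcal G$ if $a_s\in\{\aS,\aM\}$, and $\mathcal F_i^s=\{S\cup S':S,S'\in\mathcal G\}$ if $a_s=\aV$.

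By induction, $\mathcal F_i^s$ is closed under taking subsets and has at most $(d+2)^{e_s}$ members, each of size at most $e_s$. Also by induction, using $w_j^2=w_j$, the function $(a_s\cdots a_1u)_i$ is a linear combination of the monomials $\prod_{j\in S}w_j$ with $S\in\mathcal F_i^s$, for every base feature $u$.

Take the union of the final families over $a\in\mathcal A$, and adjoin $S\cup\{i\}$ for each member $S$. The resulting family $\mathcal F$ is closed under subsets and has at most $2\cdot3^e(d+2)^e$ members, each of size at most $e+1$. Closure under subsets implies that its monomials span the same space as $\{\chi_S:S\in\mathcal F\}$, and this space contains $\mu_i$. By Cauchy--Schwarz, for every $w$,
\[
\mu_i(w)^2\le\|\mu_i\|_2^2\sum_{S\in\mathcal F}\chi_S(w)^2\le|\mathcal F|\,\lambda^{-(e+1)}\,\theta^\top\Sigma_i\theta .
\]
Apply this at $w=\one$ and $w=\zero$.
\end{proof}

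\begin{lemma}\label{lem:weights}
For positive semidefinite $D\times D$ matrices $\Sigma_1,\dots,\Sigma_n$ and $\eta>0$, there is $\omega\in[0,1]^n$ with at most $D/\eta$ entries below one such that $\omega_i\Sigma_i\preceq\eta\sum_j\omega_j\Sigma_j$ for all $i$.
\end{lemma}

\begin{proof}
For $\gamma>0$ and $x\in[0,\infty)^n$, put $\omega_i=\exp(-x_i)$ and $\Gamma=\gamma\,\mathrm{Id}+\sum_i\omega_i\Sigma_i$. The function $\log\det\Gamma+\eta\sum_ix_i$ is continuous and tends to infinity with $\|x\|$, so it has a minimizer. Its derivative in $x_i$ is $\eta-\ell_i$, where $\ell_i=\omega_i\operatorname{tr}(\Gamma^{-1}\Sigma_i)\ge0$. At the minimizer $\ell_i\le\eta$ for all $i$, with equality whenever $\omega_i<1$. Since $\sum_i\ell_i\le D$, at most $D/\eta$ weights are below one. Also $\ell_i\le\eta$ implies $\omega_i\Sigma_i\preceq\eta\Gamma$. The vectors in $[0,1]^n$ with at most $D/\eta$ entries below one form a compact set, so any limit point of $\omega$ as $\gamma\to0$ has both properties.
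\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Sigma=\sum_i\omega_i\Sigma_i$, and let $\Psi$ be the matrix with rows $\psi_i(W)^\top$. Let $\mathcal E$ be the event that $\|\Psi\theta\|^2\ge\frac12\theta^\top\Sigma\theta$ for all $\theta\in\mathbb R^D$. We first bound the probability that $\mathcal E$ fails.

Choose a basis $(v_\alpha)$ of the range of $\Sigma$ with $v_\alpha^\top\Sigma v_{\alpha'}=\delta_{\alpha\alpha'}$, and define the centered matrix
\[
H_{\alpha\alpha'}=\sum_i\omega_i\,(v_\alpha^\top\psi_i(W))(v_{\alpha'}^\top\psi_i(W))-\delta_{\alpha\alpha'} .
\]
If $\Sigma\theta=0$, then $\omega_i(\theta^\top\psi_i(w))^2=0$ for all $i$ and $w$, because every assignment has positive probability. Since $\omega_i\le1$, it follows that $\mathcal E$ holds whenever the Frobenius norm satisfies $\|H\|_F\le1/2$.

Suppose that each $f_i$ depends only on treatments within distance $T+1$ of $i$. A nonempty set lies in at most $N$ of these balls, so at most $N$ of the $f_i$ have a nonzero coefficient on any nonconstant $\chi_S$. Parseval's identity and Cauchy--Schwarz give $\Var(\sum_if_i)\le N\sum_i\Var(f_i)$. Put $\kappa=(9/\lambda)^{e+1}$. Using this inequality, Cauchy--Schwarz, \eqref{eq:hyper} and the defining property of $\omega$,
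\[
\E H_{\alpha\alpha'}^2\le N\kappa\sum_i(\omega_iv_\alpha^\top\Sigma_iv_\alpha)(\omega_iv_{\alpha'}^\top\Sigma_iv_{\alpha'})\le N\kappa\eta .
\]
Each entry of $H$ has degree at most $2(e+1)$, so $\E H_{\alpha\alpha'}^4\le\kappa^2(N\kappa\eta)^2$. By Markov's inequality,
\[
\mathbb P(\mathcal E^c)\le16\,\E\|H\|_F^4\le16D^4\kappa^4N^2\eta^2=16\kappa^4D^3N/n .
\]

Next let $\tau_I(\theta)=n^{-1}\sum_{i\in I}\tau_i$, a linear function of $\theta$. On $\mathcal E$, Lemma~\ref{lem:count} gives, for all $\theta\in\mathbb R^D$,
\[
\tau_I(\theta)^2\le\frac1n\sum_{i\in I}\tau_i^2\le\frac Ln\,\theta^\top\Sigma\theta\le\frac{2L}n\|\Psi\theta\|^2 .
\]
Hence $\tau_I(\theta)=\xi^\top\Psi\theta$ for a vector $\xi=\xi(W)$ in the column space of $\Psi$ with $\|\xi\|^2\le2L/n$. The two regressions together form the least squares regression of $Y$ on $\Psi$. So the estimate before clipping is $\xi^\top\Psi\hat\theta=\xi^\top Y$. Given $W$, it has mean $\tau_I(\theta)$ and variance at most $2\sigma^2L/n$. Its squared bias is at most $(BD/(\eta n))^2=B^2D^3N/n$. Clipping cannot increase the error, and off $\mathcal E$ the error is at most $2B$. Therefore
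\[
\E(\hat\tau-\tau)^2\le\frac{2\sigma^2L+(1+64\kappa^4)B^2D^3N}{n}.
\]
Substituting the bounds on $L$, $\kappa$, $D$ and $N$ proves the theorem.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The graph.} Let $m=\lfloor d/(b+5)\rfloor$. Put $k_0=b$, and for $1\le s\le t$ put $k_s=2$ if $a_s=\aV$ and $k_s=1$ otherwise. Form a rooted tree with its root at height $t$, in which every node at height $s\ge0$ has $k_s$ children at height $s-1$. The leaves have height $-1$, and there are $Q=2^k$ nodes at height $0$.

Replace each node at height $s$ by a class of units indexed by strings $(y_0,\dots,y_t)$, with $y_j\in[4m]$ for $j\le s$ and $y_j\in[m]$ for $j>s$. Join a unit at height $s\ge0$ to a unit in a child class when their strings agree outside coordinate $s$. Every unit then has $m$ neighbors in each child class and, unless it is in the root class, $4m$ neighbors in the parent class. Its degree depends only on its height and is at most $(b+5)m\le d$.

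The root class has $(4m)^{t+1}$ units. The total number of units is at most
\[
b\,2^tm^{t+1}+\sum_{s=0}^t2^{t-s}4^{s+1}m^{t+1}\le(b+2)(4m)^{t+1}\le n .
\]
Let $G$ consist of as many disjoint copies of this graph as fit, together with isolated units. The copies cover at least half of the units, so at least $n/(2(b+2))$ units belong to root classes.

\emph{A nested product.} Put $P_j(w)=w_j-p$ at height $-1$. For a unit $i$ at height $s\ge0$, put
\[
P_i=\prod_{v'}\Bigl(\frac1m\sum_{j\in\mathcal N_i\cap v'}P_j\Bigr),
\]
where $v'$ runs over the $k_s$ child classes. The $k_sm$ functions $P_j$ here depend on disjoint sets of treatments. Indeed, two such units $j$ either lie in different classes, which have disjoint subtrees, or differ in coordinate $s$, which does not change on further descent. By induction $\E P_i=0$, and the second moment $\pi_s$ at height $s$ satisfies $\pi_{-1}=p(1-p)$ and $\pi_s=(\pi_{s-1}/m)^{k_s}$. With $\beta=bQ$, every root unit therefore has
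\begin{equation}\label{eq:P}
\E P_i(W)^2=\bigl(p(1-p)\bigr)^\beta m^{-e(a)},\qquad P_i(\one)=(1-p)^\beta,\qquad P_i(\zero)=(-p)^\beta .
\end{equation}
Let $P^*$ be the feature that equals $P_i$ at root units and zero elsewhere.

\emph{The dictionary spans $P^*$.} Number the nodes at height $0$ by $\ell=1,\dots,Q$. For $z\in\mathbb R^Q$, let $u^z_i=z_\ell P_i$ if $i$ is in class $\ell$, and $u_i^z=0$ for all other units. With the class label as a pre-treatment covariate, $u^z$ is a base feature of order $b$. Our base features are the $u^z$ with $z\in\{-1,1\}^Q$ and $z_1=1$.

Regard $F_s=a_s\cdots a_1u^z$ as a polynomial in $z$. Edges of $G$ join only classes that are adjacent in the tree. Thus, for $i$ in class $v$, the value $F_{s,i}$ involves only those $z_\ell$ with $\ell$ within tree distance $s$ of $v$, and it is zero if there are none. In particular $F_s$ vanishes at heights above $s$. If $v$ has height $s$, then $F_{s,i}$ involves only the set $\mathcal L(v)$ of height-$0$ nodes in the subtree of $v$.

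We claim that if $v$ has height $s$, then the coefficient of $\prod_{\ell\in\mathcal L(v)}z_\ell$ in $F_{s,i}$ is $c_sP_i$, where $c_s\neq0$ is the same for all units at that height. For $s=0$ this holds with $c_0=1$. Let $s\ge1$, and note that neighbors in the parent class have $F_{s-1}=0$. If $a_s$ is $\aS$ or $\aM$, the claim follows with $c_s=mc_{s-1}$ or $c_s=(m/d_i)c_{s-1}$, respectively. If $a_s=\aV$, let $\bar F'$ and $\bar F''$ be the averages of $F_{s-1}$ over the neighbors of $i$ in the two child classes. Then
\[
F_{s,i}=\frac1{d_i}\sum_{j\in\mathcal N_i}F_{s-1,j}^2-\frac{m^2}{d_i^2}\bigl(\bar F'+\bar F''\bigr)^2 .
\]
Apart from $-2(m/d_i)^2\bar F'\bar F''$, every term involves the variables of only one child, so it does not contribute to the coefficient. The claim follows with $c_s=-2(m/d_i)^2c_{s-1}^2$.

Since $a_t=\aV$, the root has two branches. A node other than the root lies in one branch and is at distance at least $t+1$ from every height-$0$ node of the other. So at all non-root units the coefficient of $z_1\cdots z_Q$ in $F_t$ is zero. As a feature, this coefficient is therefore $c_tP^*$. Finally, $F_t=au^z$ is homogeneous of degree $Q$ in $z$, and $z_1\cdots z_Q$ is the only monomial of that degree in which every exponent is odd. Hence
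\[
c_tP^*=2^{-Q}\sum_{z\in\{-1,1\}^Q}z_1\cdots z_Q\;au^z .
\]
Because $Q$ is even, $au^{-z}=au^z$. So $P^*$ is in the span of the dictionary.

\emph{Conclusion.} Let $\delta>0$ satisfy $\delta^2=\min\{B^2,\sigma^2m^{e(a)}/n\}$. Model~\eqref{eq:model} contains the response
\[
\mu_i(w)=\begin{cases}\delta\,w_iP_i^*(w)/(1-p)^\beta&\text{if }p\le1/2,\\ -\delta\,(1-w_i)P_i^*(w)/(-p)^\beta&\text{if }p>1/2.\end{cases}
\]
By~\eqref{eq:P}, $\tau_i=\delta$ at root units and $\tau_i=0$ elsewhere, so $\tau\ge\delta/(2(b+2))$. Also $\sum_i\E\mu_i(W)^2\le n\delta^2m^{-e(a)}\le\sigma^2$. Lemma~\ref{lem:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
A sum or a mean adds one to $e_s+2$, and a variance doubles it. So the exponent is largest for $a=\aV^k\aM^{T-k}$, which has $e(a)+2=2^k(b+T-k+2)$. The lower bound is Theorem~\ref{thm:sharp} for this recipe, since further base features cannot reduce the risk. The upper bound follows from Theorem~\ref{thm:upper} and from the estimator $\hat\tau=0$.
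\end{proof}

\subsection{The single covariate}
In this subsection all constants, including those in $O(\cdot)$, depend only on $p$. By Bertrand's postulate there is a prime $r\in[d/6,d/3]$. Put
\begin{equation}\label{eq:Delta}
\Delta=\Bigl\lceil\sqrt{8r(1-p)/p}\,\Bigr\rceil\asymp\sqrt r .
\end{equation}
If $c$ is small enough, the condition $1\le h\le c\sqrt d$ ensures that $r$ is odd and that $h\Delta\le r/2$.

A \emph{sheet} is a copy of $\mathbb F_r^2$. For $J\subseteq\mathbb F_r$, a \emph{$J$-link} from one sheet to another joins each point $x$ of the first to the points $x+(y,y^2)$, $y\in J$, of the second. It gives every unit on either side $|J|$ neighbors. We use the Sidon property of the parabola, which goes back to \cite{erdos1941}:
\begin{equation}\label{eq:sidon}
\text{a nonzero vector equals $(y,y^2)-(y',y'^2)$ for at most one pair $(y,y')$.}
\end{equation}
Indeed, such a representation has $y\ne y'$, and then the vector determines both $y-y'$ and $y+y'$.

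Take three sheets $Z,X_1,X_2$. Add $\mathbb F_r$-links from $Z$ to $X_1$ and from $Z$ to $X_2$, and a link with $|J|=r-h\Delta$ from $X_1$ to $X_2$. Choose disjoint sets $J_1,\dots,J_h\subseteq\mathbb F_r$ of size $\Delta$. For each of $X_1,X_2$ and each $l\le h$, add a $J_l$-link from that sheet to a new sheet, whose units we call \emph{ports}. Finally, for every line $\{x_1\}\times\mathbb F_r$ in every port sheet, add $r-\Delta+1$ new \emph{interior} units, and make these units and the $r$ ports on the line into a clique.

There are four types of units: $\mathcal Z=Z$, $\mathcal X=X_1\cup X_2$, the ports $\mathcal P$, and the interior units $\mathcal I$. Table~\ref{tab:types} lists their neighbors. The graph has at most $7hr^2\le hd^2$ units, and each type has at least $r^2$. Let $G$ consist of as many disjoint copies as fit, together with isolated units. Then each type contains at least $n/(14h)$ units. The features $\aV^t\nu$ vanish at isolated units.

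\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
Type of unit&$\mathcal Z$&$\mathcal X$&$\mathcal P$&$\mathcal I$&Degree\\
\midrule
$\mathcal Z$&$0$&$2r$&$0$&$0$&$2r$\\
$\mathcal X$&$r$&$r-h\Delta$&$h\Delta$&$0$&$2r$\\
$\mathcal P$&$0$&$\Delta$&$r-1$&$r-\Delta+1$&$2r$\\
$\mathcal I$&$0$&$0$&$r$&$r-\Delta$&$2r-\Delta$\\
\bottomrule
\end{tabular}
\caption{Number of neighbors of each type in the graph of Theorem~\ref{thm:single}.}
\label{tab:types}
\end{table}

We need two facts about common neighbors.
\begin{enumerate}
\item[(a)] Two units in the same sheet $Z$, $X_1$ or $X_2$ have at most three common neighbors. By~\eqref{eq:sidon} they have at most one in each of the other two of these sheets. They have at most one among all ports, because the sets $J_l$ are disjoint.
\item[(b)] Two ports adjacent to the same unit of $\mathcal X$ lie in different cliques and have no other common neighbor. Indeed, they correspond to different values of $y$, so their first coordinates differ. Any common neighbor is then in the sheet to which both are linked, and~\eqref{eq:sidon} applies.
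\end{enumerate}

\begin{lemma}\label{lem:flat}
Let $\bar v=2rp(1-p)$. Every non-isolated unit satisfies $\|(\aV\nu)_i-\bar v\|_2=O(\sqrt r)$.
\end{lemma}

\begin{proof}
A variance is unchanged when the same random quantity is subtracted from all of its arguments. So if $\zeta_j$, $j\in\mathcal N_i$, is such a shift of $\nu_j$, then
\[
(\aV\nu)_i=A_2-A_1^2,\qquad A_1=\frac1{d_i}\sum_{j\in\mathcal N_i}\zeta_j,\qquad A_2=\frac1{d_i}\sum_{j\in\mathcal N_i}\zeta_j^2 .
\]

\emph{Case 1: $i\in\mathcal Z\cup\mathcal X$.} All neighbors of $i$ have degree $2r$. Take $\zeta_j=\nu_j-2rp$, so that $\E\zeta_j=0$, $\E\zeta_j^2=\bar v$ and $\E\zeta_j^4=O(r^2)$. By (a) and (b), $\mathcal N_i$ splits into at most three blocks, each of size at most $r$, within which two units have at most three common neighbors. For distinct $j,j'$ in a block, write $\zeta_j=\alpha+\gamma$ and $\zeta_{j'}=\alpha'+\gamma$, where $\gamma$ is the contribution of the common neighbors. The variables $\alpha,\alpha',\gamma$ are independent and centered, and $|\gamma|\le3$. Conditioning on $\gamma$ gives
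\[
\Cov(\zeta_j,\zeta_{j'})=\Var(\gamma)=O(1),\qquad \Cov(\zeta_j^2,\zeta_{j'}^2)=\Var(\gamma^2)=O(1).
\]
Over a block, $\sum\zeta_j$ thus has variance $O(r^2)$ and $\sum\zeta_j^2$ has variance $O(r^3)$. The triangle inequality over blocks gives $\|A_1\|_2=O(1)$ and $\|A_2-\bar v\|_2=O(\sqrt r)$. By~\eqref{eq:hyper}, $\|A_1^2\|_2=O(1)$, which proves this case.

\emph{Case 2: $i\in\mathcal P\cup\mathcal I$.} Let $U$ be the number of treated units in the clique of $i$, and take $\zeta_j=\nu_j-U$. An interior neighbor has $\zeta_j=-W_j$. There are at most $\Delta$ neighbors in $\mathcal X$. Each has $\|\zeta_j\|_4=O(\sqrt r)$, since $\nu_j$ and $U$ are binomial with at most $2r$ trials and with means differing by $p(\Delta-1)$. As $\Delta\asymp\sqrt r$, these two groups contribute $O(1)$ to $A_1$ in $L^4$ and $O(\Delta)$ to $A_2$ in $L^2$.

A port neighbor has $\zeta_j=\sum_{j'\in\mathcal N_j\cap\mathcal X}W_{j'}-W_j$. By (b), ports in the same clique have disjoint sets of neighbors in $\mathcal X$, so these variables are independent. They satisfy
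\[
|\zeta_j|\le\Delta,\qquad \E\zeta_j=p\Delta+O(1),\qquad \E\zeta_j^2=p^2\Delta^2+O(\Delta).
\]
Ports make up a fraction $1/2+O(1/\Delta)$ of $\mathcal N_i$. Their contributions to $A_1$ and $A_2$ have standard deviations $O(\Delta/\sqrt r)=O(1)$ and $O(\Delta^2/\sqrt r)=O(\Delta)$. Using~\eqref{eq:hyper} for the first, we obtain
\[
\|A_1-p\Delta/2\|_4=O(1),\qquad \|A_2-p^2\Delta^2/2\|_2=O(\Delta).
\]
Hence $\|A_2-A_1^2-p^2\Delta^2/4\|_2=O(\Delta)$. By~\eqref{eq:Delta}, $p^2\Delta^2/4=\bar v+O(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{The covariate under the design.} For any feature $u$ and constant $x$, we have $0\le(\aV u)_i\le d_i^{-1}\sum_{j\in\mathcal N_i}(u_j-x)^2$. Therefore
\[
\|(\aV u)_i\|_q\le\max_{j\in\mathcal N_i}\|u_j-x\|_{2q}^2 .
\]
Apply this $T-2$ times with $x=0$ and once more with $x=\bar v$. Since $\aV\nu$ has degree two, \eqref{eq:hyper} and Lemma~\ref{lem:flat} give
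\begin{equation}\label{eq:noise}
\|(\aV^T\nu)_i\|_2\le\max_{j:\,d_j>0}\|(\aV\nu)_j-\bar v\|_{2^T}^{2^{T-1}}\le\bigl(C_12^T\sqrt r\bigr)^{2^{T-1}} .
\end{equation}

\emph{The covariate under global treatment.} We have $\nu_i(\one)=d_i$. By Table~\ref{tab:types} and induction, $(\aV^t\nu)_i(\one)$ depends only on the type of $i$. Denote its value by $v_t(\cdot)$. If the neighbors of a unit fall into the types in proportions $\pi_1,\dots,\pi_4$ and carry values $x_1,\dots,x_4$, their variance is $\sum_{l<l'}\pi_l\pi_{l'}(x_l-x_{l'})^2$.

All neighbors of a unit in $\mathcal Z$ have one type, so $v_t(\mathcal Z)=0$ for all $t\ge1$. The fraction of interior units among the neighbors of a port lies in $[1/4,1/2]$, so $v_1(\mathcal P)\ge\Delta^2/8$. For a unit in $\mathcal X$, keep only the pair of types $(\mathcal Z,\mathcal P)$ in the second round, and only the pair $(\mathcal Z,\mathcal X)$ in later rounds. This gives
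\[
v_2(\mathcal X)\ge\frac12\cdot\frac{h\Delta}{2r}\cdot\frac{\Delta^4}{64},\qquad
v_{t+1}(\mathcal X)\ge\frac12\cdot\frac{r-h\Delta}{2r}\,v_t(\mathcal X)^2\ge\frac{v_t(\mathcal X)^2}8\quad(t\ge2).
\]
Let $v^*=\max_i(\aV^T\nu)_i(\one)$. Iterating, and using $\Delta\asymp\sqrt r$,
\begin{equation}\label{eq:signal}
v^*\ge v_T(\mathcal X)\ge\Bigl(\frac{h\Delta^5}{2048\,r}\Bigr)^{2^{T-2}}\ge\bigl(c_1hr^{3/2}\bigr)^{2^{T-2}} .
\end{equation}

\emph{Conclusion.} Combining~\eqref{eq:noise}, \eqref{eq:signal} and $r\ge d/6$, for small enough $c$ and every $i$,
\begin{equation}\label{eq:ratio}
\E\Bigl(\frac{(\aV^T\nu)_i(W)}{v^*}\Bigr)^2\le\Bigl(\frac{C_1^4\,16^T}{c_1^2h^2r}\Bigr)^{2^{T-2}}\le\frac1\Lambda,\qquad \Lambda=\Bigl(\frac{c\,h^2d}{16^T}\Bigr)^{2^{T-2}} .
\end{equation}
Let $\delta>0$ satisfy $\delta^2=\min\{B^2,\sigma^2\Lambda/n\}$, and take $\mu_i(w)=\delta\,(\aV^T\nu)_i(w)/v^*$. Then $\sum_i\E\mu_i(W)^2\le\sigma^2$. Since $\mu_i(\zero)=0$, we have $0\le\tau_i\le\delta$ for all $i$. Moreover $\tau_i=\delta$ on an entire type, so $\tau\ge\delta/(14h)$. Lemma~\ref{lem:twopoint} gives $R(G,\mathcal D)\ge\delta^2/(56h)^2$, which is the stated bound once $c\le56^{-2}$. Both hypotheses lie in the one-parameter submodel.
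\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
For (i), apply Theorem~\ref{thm:upper} with $K=4$ and $b=2$. The exponent is $2^{T+2}-2\le\frac12\log_dn$. Since $d\to\infty$, the risk is at most $n^{-1/2+o(1)}$.

For (ii), the dictionary contains $\aV^{T'}\nu$ with $T'=\lceil\bar T\rceil+3\ge4$. We have $16^{T'}\le2^{16}(\log_dn)^4$ and $\sqrt d\ge(\log n)^{9/2}$, so $cd/16^{T'}\ge\sqrt d$ for large $n$. Then
\[
\Bigl(\frac{cd}{16^{T'}}\Bigr)^{2^{T'-2}}\ge d^{\,2^{T'-3}}\ge n .
\]
Since $n\ge d^2$, Theorem~\ref{thm:single} with $h=1$ gives $\sup_GR(G,\mathcal D_T)\ge c\min\{B^2,\sigma^2\}$ for all large $n$.
\end{proof}

\end{document}
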